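\documentclass[USenglish,a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Coarse Predictions Suffice for Near-Optimal Scheduling\\ on Parallel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal schedule on parallel machines can be recovered from a predicted order of its $n$ jobs, listed machine by machine, if every job is within $\bigO(\log n)$ positions of its true place. We show that near-optimal schedules survive \emph{linear} displacement. For every $\eps>0$ there is a $\gamma>0$ such that adversarial displacement $\gamma n$ gives, in polynomial time and in expectation, a $(1+\eps)$-approximation for total weighted completion time on unrelated machines with release times. This problem is APX-hard without predictions. We assume that the machines are listed in a known, uniformly random order and that no machine holds more than $\gamma n$ jobs. Without the second assumption, a constant number of predicted bits per job suffices. The same results hold for partitioning into parts of bounded size under any monotone cost, which includes set cover with bounded sets and unit-demand vehicle routing with bounded capacity. Our main tool is a projection method that uses arbitrarily correlated predictions to push almost all the weight of a linear relaxation close to $0$ or $1$. We also show that, unless $\mathrm{NP}=\mathrm{RP}$, the random machine order cannot be dropped, and exact recovery with probability tending to one is impossible at this noise level.
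\end{abstract}

\section{Introduction}

Learning-augmented algorithms receive a prediction along with their input, and aim to beat worst-case bounds when it is good~\cite{lv}. For NP-hard problems the prediction usually describes an optimal solution. The basic question is how rough this description can be and still be useful.

Most known guarantees ask for a prediction that is already close to a solution. Antoniadis et al.~\cite{aepv} bound the cost for selection problems by the optimum plus terms in the total weight of false positives and false negatives. For unrelated machines, Baba et al.~\cite{bbm} obtain a $(1+\eps)$-approximation of the makespan from predicted machines of the long jobs, and extend their approach to weighted completion time. Xefteris~\cite{xef} measures the error by the load that has to be reassigned. Schieber et al.~\cite{sst} study error-free advice. They obtain ratio $1+\eps$ when the machines of all long jobs are revealed, and ratios $1.618$ and $\sqrt3$ from weaker oracles. A different line of work assumes slightly biased bits with independent or pairwise independent errors, and improves approximation ratios for Max-Cut, constraint satisfaction and covering problems~\cite{cdglp,gmm,acgsw}.

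Closest to our work, Bampis, Escoffier, Fotakis, Mitropoulos and Xefteris~\cite{source} compare several encodings of a schedule and ask how much noise each tolerates. The most robust is the \emph{order-based encoding}, which lists the jobs of the first machine, then those of the second, and so on. If every job is displaced by at most $k=\bigO(\log n)$ positions, their dynamic program finds an optimal schedule in polynomial time. This builds on the framework of~\cite{befpx} for permutation problems, where such an order is obtained from $\bigO(n\log n)$ noisy comparisons~\cite{bm}. An order of this accuracy is very informative, as it gives all but $\bigO(\log\log n)$ of the $\log n$ bits of each position. The dynamic program takes time exponential in $k$, so it gives no polynomial-time guarantee for rougher predictions.

\smallskip\noindent\textbf{Our Contribution.}
We show that the tolerable displacement rises from logarithmic to linear if one accepts a factor $1+\eps$ and lists the machines in random order. An order with displacement $\gamma n$ tells us only a constant number of bits of each position. It typically leaves every job with a constant fraction of all $m$ machines as candidates.

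First, we introduce a weak noise model. The prediction says, for each job--machine pair and each pair of jobs, whether the two are together in a hidden schedule. It is \emph{$\delta$-accurate} if each answer is wrong with probability at most $\delta$. The errors may be correlated in any way. A job may thus have $\delta m$ false machines for its one true machine, and bounds in terms of the total weight of false positives say nothing. With the machines in random order, a constant number of bits per job yields such a prediction. So do an order with displacement $\gamma n$ and $\bigO(n)$ noisy comparisons, provided that no machine holds more than $\gamma n$ jobs (Lemma~\ref{lem:encodings}).

Second, we prove a general result on linear relaxations (Theorem~\ref{thm:purify}). Given a $\delta$-accurate prediction of a $0/1$ point of a polytope, we compute a point of the polytope whose coordinates are all near $0$ or near $1$, except for a set of small weight. The coordinates near $0$ may well carry most of the mass, so this does not recover the hidden solution. It does show that each decision is either settled or spread over many options. In the problems we consider, both cases can be rounded almost without loss.

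Third, we apply this to scheduling. For every $\eps>0$ there is a $\delta>0$, independent of $n$ and $m$, such that a $\delta$-accurate prediction of an optimal solution gives expected ratio $1+\eps$ in polynomial time for:
\begin{itemize}
\item total weighted completion time on unrelated machines with release times (Theorem~\ref{thm:wct}), which is APX-hard even without release times~\cite{hsw};
\item partitioning into parts of size at most $s$ under an arbitrary monotone cost, where $s$ is fixed and $\delta$ also depends on $s$ (Corollary~\ref{cor:partition}). This includes set cover with sets of size at most $s$, which is NP-hard to approximate within $\ln s-\bigO(\ln\ln s)$~\cite{trevisan}.
\end{itemize}
For the makespan we obtain a weaker statement, in which an $\eps$ fraction of the jobs may be left out (Corollary~\ref{cor:makespan}).

Finally, we show that the two concessions we make relative to~\cite{source}, approximation and a random machine order, are both needed unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:limits}). Table~\ref{tab:results} gives an overview.

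\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l||c|l}
Prediction & Machine order & Result for $R\mid\mid\sum w_jC_j$\\
\hline\hline
Order, displacement $\bigO(\log n)$ & any & optimal~\cite{source}\\
\hline
$\delta$-accurate pairs & --- & $1+\eps$, Thm.~\ref{thm:wct}\\
$\bigO(1)$ bits per job & random & $1+\eps$, Cor.~\ref{cor:main}\\
Order, displacement $\gamma n$ $(\ast)$ & random & $1+\eps$, Cor.~\ref{cor:main}\\
$\bigO(n)$ comparisons of constant bias $(\ast)$ & random & $1+\eps$, Cor.~\ref{cor:main}\\
\hline
Order, displacement $n^{c}$, any $c>0$ & fixed & no PTAS unless $\mathrm{NP}=\mathrm{RP}$, Thm.~\ref{thm:limits}\\
\hline
\end{tabular}
\caption{Ratios are in expectation, and all constants depend on $\eps$. Rows marked $(\ast)$ assume that no machine holds more than $\gamma n$ jobs.}
\label{tab:results}
\end{table}

Our algorithms return a feasible solution whatever the prediction is, so they can be run next to a classical approximation algorithm to retain its ratio. The constants are far from practical: in Theorem~\ref{thm:wct}, $1/\delta$ is triply exponential in $\mathrm{poly}(1/\eps)$.

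The projection method resembles the feasibility pump~\cite{fgl} in that it alternates between a relaxation and a rounding step. To our knowledge, its use with noisy predictions and its analysis are new. The other ingredients are classical: the rounding of Shmoys and Tardos~\cite{st}, time discretization and shifting as in~\cite{afrati}, and near-perfect rounding of hypergraph matchings with small codegrees~\cite{kahn,spencer,rt}.

Section~\ref{sec:prelim} defines the prediction models and relates them. Section~\ref{sec:purify} presents the projection method. Sections~\ref{sec:unrelated} and~\ref{sec:partition} contain the applications, Section~\ref{sec:limits} the limitations, and Section~\ref{sec:conclusion} concludes. Two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

There is a set $J$ of $n$ jobs and a set $M$ of $m\ge2$ machines. In $R\mid r_{ij}\mid\sum w_jC_j$, job $j$ has weight $w_j>0$. On machine $i$ it has an integer release time $r_{ij}\ge0$ and a processing time $p_{ij}$, which is a positive integer or $\infty$. Schedules are non-preemptive, and $C_j$ is the completion time of $j$. For a vector $\lambda$ and a set $S$ we write $\lambda(S)=\sum_{j\in S}\lambda_j$.

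We fix a hidden feasible schedule $S^*$, typically an optimal one. Let $\mu^*(j)$ be the machine of job $j$ in $S^*$, and let $\mu^*(i)=i$ for a machine $i$. The instance and $S^*$ are fixed before the prediction is drawn. Expectations are over the prediction and the coins of the algorithm.

\begin{definition}[$\delta$-accurate prediction]
For each job--job or job--machine pair $uv$, let $x^*_{uv}=1$ if $\mu^*(u)=\mu^*(v)$ and $x^*_{uv}=0$ otherwise. A random vector $a$ with entries in $[0,1]$ is \emph{$\delta$-accurate} if $\E(a_{uv}-x^*_{uv})^2\le\delta$ for every pair $uv$. Nothing is assumed about the joint distribution of its entries.
\end{definition}

\begin{definition}[Coarse encodings]\label{def:enc}
Let $\pi$ be a uniformly random order of the machines, known to the algorithm. If machine $i$ is in position $t$, let $\rho_i=(t-1)/(m-1)$. Let $\sigma^*$ list the jobs of $S^*$ machine by machine in the order $\pi$.
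\begin{enumerate}
\item \emph{$h$-label encoding:} each job $j$ comes with the label $\lceil h\rho_{\mu^*(j)}\rceil\in\{0,\dots,h\}$.
\item \emph{$k$-perturbed order-based encoding~\cite{source}:} an order $\sigma$ with $|\sigma^{-1}(j)-(\sigma^*)^{-1}(j)|\le k$ for all $j$, where $\sigma^{-1}(j)$ is the position of $j$. It may be chosen by an adversary who knows $S^*$ and $\pi$.
\item \emph{Comparisons of bias $\xi$:} for each pair of jobs there is one answer to which comes first in $\sigma^*$. The answers are independently correct with probability $\frac12+\xi$, and $\xi>0$ is known.
\end{enumerate}
We call $S^*$ \emph{$\gamma$-balanced} if no machine holds more than $\gamma n$ jobs.
\end{definition}

\begin{lemma}\label{lem:encodings}
Let $\delta\in(0,1)$ and $\gamma=(\delta/40)^3$. A $\delta$-accurate prediction can be computed in polynomial time from each of the following:
\begin{enumerate}
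\item a $\lceil10/\delta\rceil$-label encoding;
\item a $\gamma n$-perturbed order-based encoding, if $S^*$ is $\gamma$-balanced;
\item $qn$ comparisons of bias $\xi$, where $q=\lceil\xi^{-2}\gamma^{-3}\rceil$, if $S^*$ is $\gamma$-balanced and $q<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta=\delta/10=4\gamma^{1/3}$. It suffices to compute numbers $\rho_j$ with
\begin{equation}\label{eq:pos}
\Pr\bigl[\,|\rho_j-\rho_{\mu^*(j)}|>\beta\,\bigr]\le\beta\qquad\text{for every job }j.
\end{equation}
Indeed, set $a_{uv}=1$ if $|\rho_u-\rho_v|\le2\beta$ and $a_{uv}=0$ otherwise. Except with probability $2\beta$, both $\rho_u$ and $\rho_v$ are within $\beta$ of the values of their machines. Then $a_{uv}$ is wrong only if these are distinct machines $i,i'$ with $|\rho_i-\rho_{i'}|\le4\beta$. For two fixed machines this has probability at most $8\beta$.

In case~1, let $\rho_j$ be the label of $j$ divided by $h=\lceil 10/\delta\rceil$.

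In case~2, let $\rho_j=\sigma^{-1}(j)/n$. In case~3, compare $j$ with $q$ other jobs sampled without replacement, and let $F$ be the fraction reported to precede $j$. Given $\pi$, the variable $\rho_j=(F-\frac12+\xi)/(2\xi)$ has mean $((\sigma^*)^{-1}(j)-1)/(n-1)$ and variance at most $1/(16\xi^2q)$. We apply Chebyshev's inequality with deviation $\gamma/2$ and note that $1/n\le\gamma/2$. Hence, in both cases, $\rho_j$ is within $\gamma$ of $(\sigma^*)^{-1}(j)/n$ except with probability $\gamma$.

Now let $i=\mu^*(j)$, let $n_{i'}$ be the number of jobs on machine $i'$, and let $N$ be the number of jobs on the machines before $i$. Given $\rho_i$, these machines form a uniformly random subset of fixed size. So $N$ has mean $\rho_i(n-n_i)$ and variance at most $\sum_{i'}n_{i'}^2\le\gamma n^2$. Except with probability $\gamma^{1/3}$, $N$ is within $\gamma^{1/3}n$ of its mean. Since $0<(\sigma^*)^{-1}(j)-N\le n_i\le\gamma n$, we get $|\rho_j-\rho_i|\le3\gamma+\gamma^{1/3}\le\beta$ except with probability $\gamma+\gamma^{1/3}\le\beta$. This is~\eqref{eq:pos}.
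\end{proof}

\section{Purifying a linear relaxation}\label{sec:purify}

Let $P\subseteq[0,1]^E$ be a polytope, given as the projection of a linear program of polynomial size, and let $\omega_e>0$ be weights on the coordinates. We write $\|x\|^2=\sum_e\omega_ex_e^2$, and $\Pi$ for the projection onto $P$ in this norm. The map $\Pi$ does not increase distances, and it can be computed in polynomial time by convex quadratic programming~\cite{ktk}. For $0<\theta<\frac12$, the \emph{undecided} coordinates of $x$ are
\[
U_\theta(x)=\{e\in E:\theta<x_e<1-\theta\}.
\]

Given a prediction $a$, the algorithm computes
\begin{equation}\label{eq:iter}
x^0=\Pi(0),\qquad x^{t+1}=\Pi\bigl(G_a(x^t)\bigr),\qquad\text{where }G_a(x)_e=x_e+x_e(a_e-x_e).
\end{equation}
Each coordinate thus moves towards its prediction in proportion to the mass that the relaxation gives it. This is what keeps the many false positives from mattering.

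\begin{theorem}\label{thm:purify}
Suppose that $\sum_e\omega_ex_e\le W$ for all $x\in P$. Let $x^*\in P\cap\{0,1\}^E$, and let $a\in[0,1]^E$ be random with $\E(a_e-x^*_e)^2\le\delta$ for every $e$. Let $x$ be the point among $x^0,\dots,x^{R-1}$ that minimizes $\omega(U_\theta(\cdot))$. Then
\[
\E\,\omega(U_\theta(x))\le\Bigl(\frac{8}{R\theta^3}+\frac{4^{R+1}\delta}{\theta^2}\Bigr)W.
\]
For $\delta\le\frac1{16}$ and $R=\lfloor\frac14\log_2(1/\delta)\rfloor$, this is $\bigO\bigl(W/(\theta^3\log(1/\delta))\bigr)$.
\end{theorem}

\begin{proof}
Let $\bar x^0,\bar x^1,\dots$ be the sequence~\eqref{eq:iter} with $x^*$ in place of $a$. It is not random. We show that it soon reaches a nearly decided point, and that the real sequence stays close to it until then.

\smallskip\noindent\emph{Progress.} For $y\in[0,1]^E$ we have $G_{x^*}(y)_e-x^*_e=(1-y_e)(y_e-x^*_e)$, and $(1-y_e)^2\le1-y_e$. Since $\Pi(x^*)=x^*$, it follows that
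\[
\|\bar x^{t+1}-x^*\|^2\le\|\bar x^t-x^*\|^2-D_t,\qquad D_t=\sum_e\omega_e\,\bar x^t_e\,(\bar x^t_e-x^*_e)^2 .
\]
Also $\|\bar x^0-x^*\|^2\le\|x^*\|^2\le W$. So there is a fixed index $\tau<R$ with $D_\tau\le W/R$.

\smallskip\noindent\emph{Stability.} The derivative of $y\mapsto y+y(a_e-y)$ on $[0,1]$ lies in $[-1,2]$, so $G_a$ is $2$-Lipschitz on $[0,1]^E$. Moreover, $G_a(\bar x^t)_e-G_{x^*}(\bar x^t)_e=\bar x^t_e(a_e-x^*_e)$. As $\bar x^t$ is a fixed point of the set $P$, not depending on $a$,
\[
\E\|G_a(\bar x^t)-G_{x^*}(\bar x^t)\|^2\le\delta\sum_e\omega_e(\bar x^t_e)^2\le\delta W.
\]
Let $\Delta_t=(\E\|x^t-\bar x^t\|^2)^{1/2}$. Then $\Delta_0=0$, and Minkowski's inequality gives $\Delta_{t+1}\le2\Delta_t+\sqrt{\delta W}$. Hence $\Delta_\tau^2\le4^R\delta W$.

\smallskip\noindent\emph{Conclusion.} Let $e\in U_\theta(x^\tau)$. Either $|x^\tau_e-\bar x^\tau_e|\ge\theta/2$, or $\theta/2<\bar x^\tau_e<1-\theta/2$. In the second case $\bar x^\tau_e(\bar x^\tau_e-x^*_e)^2\ge\theta^3/8$. Therefore
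\[
\omega(U_\theta(x^\tau))\le\frac4{\theta^2}\|x^\tau-\bar x^\tau\|^2+\frac8{\theta^3}D_\tau,
\]
and taking expectations finishes the proof.
\end{proof}

We use the theorem with constant $R$, so the whole computation takes polynomial time. For any fixed $\theta$, the expected undecided weight is an arbitrarily small fraction of $W$ once $\delta$ is small enough.

\section{Coarse predictions: Scheduling on unrelated machines}\label{sec:unrelated}

We first treat an abstract problem in which each machine chooses among a bounded number of ways to divide its time. We then reduce scheduling to it. Only the job--machine entries of the prediction are used in this section.

\subsection{Machines with few modes}

\begin{definition}[$Q$-mode assignment]
Each job $j$ has a prize $\lambda_j>0$, and $\Lambda=\lambda(J)$. Each machine has between $1$ and $Q$ \emph{modes}, and each mode has its own set of \emph{bins}. A bin $b$ has a capacity $\kappa_b$ and a set of admissible jobs, each with a size $s_{jb}$ and a profit $v_{jb}\in[0,\lambda_j]$. In a \emph{unit bin}, the capacity and all sizes are $1$.

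A \emph{solution} selects one mode per machine and places some of the jobs in admissible bins of these modes, within the capacities. It is \emph{consistent} if every placed job $j$ is on machine $\mu^*(j)$. In a \emph{relaxed solution}, a bin that is not a unit bin may exceed its capacity by the largest size of an admissible job.
\end{definition}

We use the following result of Shmoys and Tardos~\cite{st}. A fractional assignment $y$ of jobs to bins with $\sum_by_{jb}\le1$ for all $j$ can be rounded in polynomial time, within its support and with no loss of profit. Each bin $b$ then gets at most $\lceil\sum_jy_{jb}\rceil$ jobs, of total size at most $\sum_js_{jb}y_{jb}+\max\{s_{jb}:y_{jb}>0\}$.

\begin{theorem}\label{thm:modes}
For all $Q$ and $\eps>0$ there is a $\delta>0$ such that, given a $\delta$-accurate prediction, a polynomial-time algorithm finds a relaxed solution of expected profit at least $v^*-\eps\Lambda$. Here $v^*$ is the largest profit of a consistent solution.
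\end{theorem}

\begin{proof}
Assume $\eps\le\frac14$. We prove the bound with $5\eps$ in place of $\eps$. The algorithm tries all multiples $T$ of $\eps\Lambda$ in $[0,\Lambda]$ for which the program below is feasible, and keeps the best result. We analyze the run with $v^*-\eps\Lambda<T\le v^*$.

\smallskip\noindent\emph{The relaxation.} There are nonnegative variables $z_\nu$ for modes, $y_{jb}$ for admissible pairs, and $x_{ij}$. Write $\nu\in i$ if $\nu$ is a mode of machine $i$. For all $i$, $j$, $\nu$ and $b\in\nu$ we require
\[
\sum_{\nu\in i}z_\nu=1,\quad
\sum_{b\in\nu}y_{jb}\le z_\nu,\quad
\sum_js_{jb}y_{jb}\le\kappa_bz_\nu,\quad
\sum_{\nu\in i}\sum_{b\in\nu}y_{jb}\le x_{ij},\quad
\sum_ix_{ij}\le1,
\]
and also $\sum_{j,b}v_{jb}y_{jb}\ge T$. Let $P$ be the projection onto $x$. The best consistent solution shows that $x^*\in P$. Note that the fourth constraint allows $x_{ij}=1$ for a job that is not placed.

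Apply Theorem~\ref{thm:purify} with $\omega_{ij}=\lambda_j$, $W=\Lambda$ and $\theta=\eps^3/Q$. For small enough $\delta$ we obtain $x\in P$ with $\E\,\omega(U_\theta(x))\le\eps\Lambda$. Compute corresponding $y$ and $z$.

\smallskip\noindent\emph{Cleaning.} Set $y_{jb}=0$ for every job $j$ that has an undecided coordinate. This costs at most $\eps\Lambda$ in expectation. Call any other job \emph{settled} if $x_{ij}\ge1-\theta$ for some $i$, and \emph{spread} otherwise. A spread job has $x_{ij}\le\theta$ for all $i$. For a settled job, set $y_{jb}=0$ on all machines other than $i$. This costs at most $\theta\Lambda\le\eps\Lambda$ in total.

\smallskip\noindent\emph{Choosing modes.} Each machine $i$, with $Q_i$ modes, independently selects mode $\nu$ with probability $z'_\nu=(1-\eps)z_\nu+\eps/Q_i$. For each bin $b$ of a selected mode $\nu$, put
\[
\hat y_{jb}=(1-\eps)\,y_{jb}/z'_\nu ,
\]
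and put $\hat y_{jb}=0$ for all other bins. Then $\E\,\hat y_{jb}=(1-\eps)y_{jb}$, so the expected profit drops by at most $\eps\Lambda$. Since $z'_\nu\ge(1-\eps)z_\nu$, the vector $\hat y$ respects all capacities.

Let $X_{ij}$ be the sum of $\hat y_{jb}$ over the bins of machine $i$, and let $X_j=\sum_iX_{ij}$. The two terms of $z'_\nu$ give $X_{ij}\le1$ and $X_{ij}\le Qx_{ij}/\eps$. Also $\E X_{ij}\le x_{ij}$. Thus $X_j\le1$ for a settled job. For a spread job, $\E X_j\le1$ and, by independence,
\[
\mathrm{Var}\,X_j\le\sum_i\E X_{ij}^2\le\frac{Q\theta}{\eps}\sum_ix_{ij}\le\eps^2 .
\]
Hence $\E\max\{X_j-1,0\}\le\eps$. Whenever $X_j>1$, divide the entries of job $j$ by $X_j$. The expected loss is at most $\eps\Lambda$.

We now have a fractional assignment within the capacities, of expected profit at least $v^*-5\eps\Lambda$. The rounding of Shmoys and Tardos turns it into a relaxed solution.
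\end{proof}

\subsection{Scheduling with release times}

Fix a horizon $H$ and an integer $N\ge4$. Let $g=H/N$, $u=g/N$ and $u'=g/N^3$. A \emph{template} is a set of non-overlapping intervals in $[0,2H]$ whose endpoints are multiples of $u'$. Each interval $[t,t']$ is a bin of one of two kinds:
\begin{itemize}
\item A \emph{single} interval is a unit bin. On machine $i$ it admits the jobs with $r_{ij}\le t$ and $p_{ij}\le t'-t$.
\item A \emph{shared} interval has capacity $t'-t-u\ge0$. On machine $i$ it admits the jobs with $r_{ij}\le t$ and $p_{ij}\le u$, with sizes $p_{ij}$.
\end{itemize}
There are at most $4^{2N^4}$ templates, and we use them as the modes of every machine. A relaxed solution then gives a feasible schedule in which each placed job finishes by the end of its interval. The converse holds up to a small delay, as we show in Appendix~\ref{app:templates}.

\begin{lemma}\label{lem:templates}
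Consider a feasible schedule of one machine within $[0,H]$. Its jobs can be placed in the bins of one template, within the capacities, so that the interval of each job $j$ ends by time $C_j+4H/N$.
\end{lemma}

\begin{theorem}\label{thm:wct}
For every $\eps>0$ there are a $\delta>0$ and a polynomial-time algorithm for $R\mid r_{ij}\mid\sum w_jC_j$ that, given a $\delta$-accurate prediction of $S^*$, returns a schedule of expected cost at most $(1+\eps)$ times the cost of $S^*$.
\end{theorem}

\begin{proof}
Let $C^*_j$ be the completion times in $S^*$, and let $Z^*=\sum_jw_jC^*_j$. We assume that $1/\eps\ge2$ is an integer and prove the ratio $1+\bigO(\eps)$. Without using the prediction, compute a schedule $A$ of cost at most $3Z^*$, for instance by the algorithm of Skutella~\cite{skutella}. Define
\[
T_j=C^A_j/\eps,\qquad\lambda_j=w_jT_j,\qquad\Lambda=\lambda(J)\le3Z^*/\eps,\qquad\eta=\eps^2 .
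\]

\smallskip\noindent\emph{Rejecting jobs.} Consider a schedule of some of the jobs. Let its \emph{value} be its cost plus $\lambda_j$ for each rejected job $j$. We claim that it extends to a full schedule of cost at most $1+\eps$ times its value.

Give each scheduled job the key $C_j$. Put each rejected job on its machine in $A$, with key $T_j$. Every machine runs its jobs in order of their keys, as early as possible. A job with key $K$ then finishes at the release time of some job $l$, plus the total length of the jobs from $l$ up to itself. Among these jobs, those of the partial schedule appear in their original order and finished there by time $K$. The rejected ones appear in their order in $A$ and finished there by time $\eps K$. We count the release time of $l$ with the class that contains $l$. The two classes then contribute at most $K$ and $\eps K$. So every job finishes by $1+\eps$ times its key, which proves the claim.

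\smallskip\noindent\emph{Blocks.} Let $L=1/\eta$, and define the level $\ell_j$ by $\eta^{-\ell_j}\le T_j<\eta^{-\ell_j-1}$. Choose a residue $o$ such that the jobs with $\ell_j\equiv o\pmod L$ have total prize at most $\eta\Lambda$, and reject them. The other jobs form blocks $J_q=\{j:o+qL<\ell_j<o+(q+1)L\}$. With $H_q=\eta^{-(o+(q+1)L)}$, every $j\in J_q$ satisfies
\begin{equation}\label{eq:block}
T_j<H_q\qquad\text{and}\qquad H_{q-1}=\eta^LH_q\le\eta T_j .
\end{equation}

\smallskip\noindent\emph{One block.} For each nonempty block $J_q$, form an assignment instance from the templates with $H=H_q$ and $N=4\eta^{-L}$. The number of modes depends only on $\eps$. The profit of $j$ in an interval $[t,t']$ is $\lambda_j-w_jt'$, and we make the pair inadmissible if this is negative.

Restrict $S^*$ to the jobs of $J_q$ with $C^*_j\le T_j$, apply Lemma~\ref{lem:templates} to each machine, and omit the jobs whose profit would be negative. This is a consistent solution. By~\eqref{eq:block}, the delay $4H/N$ is at most $\eta T_j$. So every $j\in J_q$ earns at least $\lambda_j-w_jC^*_j-\eta\lambda_j$. This includes the omitted jobs, for which the bound is negative.

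Theorem~\ref{thm:modes} with accuracy $\eta$ now gives a schedule of part of $J_q$ within $[0,2H_q]$. Its expected value is at most $\sum_{j\in J_q}w_jC^*_j+2\eta\lambda(J_q)$.

\smallskip\noindent\emph{All blocks.} Run the schedules of the blocks one after another, in increasing order of $q$. A job $j\in J_q$ is delayed by at most $\sum_{q'<q}2H_{q'}\le4H_{q-1}\le4\eta T_j$, which costs at most $4\eta\lambda_j$. The expected value of the resulting partial schedule is at most $Z^*+7\eta\Lambda\le(1+21\eps)Z^*$. We extend it to a full schedule by the first step.
\end{proof}

Together with Lemma~\ref{lem:encodings}, this gives our main result on encodings.

\begin{corollary}\label{cor:main}
For every $\eps>0$ there are constants $\gamma,h,c>0$ such that $R\mid r_{ij}\mid\sum w_jC_j$ has a polynomial-time algorithm with expected ratio $1+\eps$, given any of the following for an optimal schedule $S^*$, with the machines in random order as in Definition~\ref{def:enc}:
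\begin{enumerate}
\item an $h$-label encoding;
\item a $\gamma n$-perturbed order-based encoding, if $S^*$ is $\gamma$-balanced;
\item $\bigO(n/\xi^2)$ comparisons of bias $\xi\ge c/\sqrt n$, if $S^*$ is $\gamma$-balanced.
\end{enumerate}
\end{corollary}

The same tools apply to the makespan if a few jobs may be left out.

\begin{corollary}\label{cor:makespan}
For every $\eps>0$ there are a $\delta>0$ and a polynomial-time algorithm with the following guarantee. Its input is an instance of $R\mid r_{ij}\mid C_{\max}$, job weights $\lambda_j>0$, a bound $H$ on the makespan of $S^*$, and a $\delta$-accurate prediction. It schedules jobs of expected total weight at least $(1-\eps)\lambda(J)$ by time $(1+\eps)H$.
\end{corollary}

\begin{proof}
Assume $\eps\le1$. Use the templates with $N=\lceil4/\eps\rceil$ that end by time $(1+\eps)H$, and let $v_{jb}=\lambda_j$. Lemma~\ref{lem:templates} gives $v^*=\Lambda$, and Theorem~\ref{thm:modes} applies.
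\end{proof}

\section{Coarse predictions: Problems determined by job partition}\label{sec:partition}

We now turn to the objective $\sum_if_i(S_i)$ considered in~\cite{source}, where $S_i$ is the set of jobs on machine $i$. The cost of a set may depend in any monotone way on which jobs it combines, so the job--job entries of the prediction become relevant. In return, we bound the number of jobs per machine.

\begin{definition}[$s$-bounded partitioning with penalties]
Each machine $i$ has a cost $f_i(C)\in[0,\infty]$ for each set $C$ of at most $s$ jobs. It is computable in polynomial time, monotone under inclusion, and satisfies $f_i(\emptyset)=0$. Each job has a penalty $\lambda_j>0$, and $\Lambda=\lambda(J)$. A solution consists of disjoint sets $S_i$ of size at most $s$. Its value is $\sum_if_i(S_i)+\lambda(J\setminus\bigcup_iS_i)$.
\end{definition}

The rounding step is the following form of a theorem of Kahn~\cite{kahn}. A \emph{fractional matching} of a hypergraph is a vector $z\ge0$ with $\sum_{e\ni v}z_e\le1$ for each vertex $v$. The \emph{codegree} of two distinct vertices is the total weight of the edges that contain both. Appendix~\ref{app:nibble} gives a proof by the branching process method of Spencer~\cite{spencer} and R\"odl and Thoma~\cite{rt}.

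\begin{lemma}\label{lem:nibble}
For all $d$ and $\eps\in(0,\frac12)$ there is a $\theta_0>0$ with the following property. Consider a hypergraph with nonempty edges of size at most $d$, possibly parallel, and a fractional matching $z$ with all codegrees at most $\theta_0$. One can sample in polynomial time a matching that contains each edge $e$ with probability at least $(1-2\eps)z_e$.
\end{lemma}

\begin{theorem}\label{thm:partition}
For all $s$ and $\eps>0$ there are a $\delta>0$ and a polynomial-time algorithm for $s$-bounded partitioning with penalties that has the following guarantee. Given a $\delta$-accurate prediction of a partition $S^*_1,\dots,S^*_m$ of $J$ into sets of size at most $s$, it returns a solution of expected value at most $\sum_if_i(S_i^*)+\eps\Lambda$.
\end{theorem}

\begin{proof}
Assume $\eps\le\frac14$. We again prove the bound with $5\eps$. Form a hypergraph on $J\cup M$ with an edge $e=C\cup\{i\}$ of profit $v_e=\lambda(C)-f_i(C)$ for every machine $i$ and every $C$ with $|C|\le s$ and finite cost. Solutions correspond to matchings, and the value of a solution is $\Lambda$ minus its profit. Let $v^*$ be the profit of the hidden partition. If $v^*<0$, the empty solution is good enough. Otherwise, as in Theorem~\ref{thm:modes}, we may assume that we know $T$ with $v^*-\eps\Lambda<T\le v^*$.

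\smallskip\noindent\emph{The relaxation.} Let $P$ be the set of codegree vectors $x_{uv}=\sum_{e\ni u,v}z_e$ of fractional matchings $z$ with $\sum_ev_ez_e\ge T$. Then $x^*\in P$. Give a job--machine pair $ij$ the weight $\lambda_j$, and a pair of jobs $jj'$ the weight $\min\{\lambda_j,\lambda_{j'}\}$. An edge has at most $s$ jobs, so we can take $W=s\Lambda$.

Let $\theta_0$ be given by Lemma~\ref{lem:nibble} for $d=s+1$. Choose $\theta<\frac13$ with $2s\theta\le\eps$ and $(2s+1)^2\theta\le\theta_0$. For small enough $\delta$, Theorem~\ref{thm:purify} yields $x\in P$ with $\E\,\omega(U_\theta(x))\le\eps\Lambda$. Compute a corresponding $z$.

\smallskip\noindent\emph{Cleaning.} For each undecided pair, reject its job, or the job of smaller penalty if it has two. Delete the rejected jobs from all edges. By monotonicity, the fractional profit drops by at most their total penalty, which is at most $\omega(U_\theta(x))$. The codegrees of the remaining vertices do not change, so each is at most $\theta$ or at least $1-\theta$. Two machines have codegree $0$.

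\smallskip\noindent\emph{Contraction.} Write $u\sim v$ if $u=v$ or $x_{uv}\ge1-\theta$. This relation is transitive. Indeed, let $u,v,w$ be distinct with $x_{uv},x_{vw}\ge1-\theta$. The edges through $v$ have total weight at most $1$, so $x_{uw}\ge1-2\theta>\theta$, and therefore $x_{uw}\ge1-\theta$. Since $\sum_vx_{uv}\le s$, every class has at most $2s+1$ vertices.

Contract each class to a single vertex, which belongs to all edges that meet the class. Two classes have codegree at most $(2s+1)^2\theta\le\theta_0$. If $u\sim v$, the edges that contain $v$ but not $u$ have weight at most $\theta$. So the edges that meet a class have total weight at most $1+2s\theta\le1+\eps$.

Discard the edges of negative profit and apply Lemma~\ref{lem:nibble} to $z/(1+\eps)$. Edges that are disjoint after the contraction were disjoint before, so we obtain a solution. Each remaining edge is chosen with probability at least $(1-3\eps)z_e$, and the fractional profit is at most $\Lambda$. The expected profit is thus at least $T-\eps\Lambda-3\eps\Lambda\ge v^*-5\eps\Lambda$.
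\end{proof}

\begin{corollary}\label{cor:partition}
Fix $s$, and let $f$ be a monotone nonnegative cost on sets of at most $s$ jobs, computable in polynomial time, with $f(\emptyset)=0$. Consider the problem of partitioning $J$ into any number of parts of size at most $s$ with minimum total cost. For every $\eps>0$ there is a $\delta>0$, depending only on $s$ and $\eps$, such that a $\delta$-accurate prediction of an optimal partition, placed on $n$ identical machines, gives expected ratio $1+\eps$ in polynomial time.
\end{corollary}

\begin{proof}
A job with $f(\{j\})=0$ can be made a part of its own and removed, which does not increase the cost of the hidden partition. For the other jobs let $\lambda_j=f(\{j\})$. By monotonicity, $\Lambda$ is at most $s$ times the optimum. Apply Theorem~\ref{thm:partition} with accuracy $\eps/s$, and make each rejected job a part of its own.
\end{proof}

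For weighted set cover with sets of size at most $s$, let $f(C)$ be the cost of the cheapest set that contains $C$. For vehicle routing with unit demands and capacity $s$, let $f(C)$ be the length of the shortest tour through the depot and $C$. The distances may be asymmetric, as long as they obey the triangle inequality. In both cases the hidden solution is $\gamma$-balanced as soon as $n\ge s/\gamma$. So by Lemma~\ref{lem:encodings}, a $\gamma n$-perturbed order suffices for both problems when the machines are listed at random.

\section{Limitations of coarse predictions}\label{sec:limits}

We show that the random order, the loss of exactness, and the dependence of $\delta$ on $\eps$ are all needed.

\begin{theorem}\label{thm:limits}
Unless $\mathrm{NP}=\mathrm{RP}$, there is an $\eps_0>0$ such that no randomized polynomial-time algorithm for $R\mid\mid\sum w_jC_j$ achieves any of the following, where $S^*$ is an optimal schedule.
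\begin{enumerate}
\item For some fixed $c>0$, expected ratio $1+\eps_0$ from an $n^c$-perturbed order-based encoding that lists the machines in their input order, even if no machine holds more than $n^c$ jobs.
\item For some fixed $\gamma\in(0,1)$, an optimal schedule with probability at least $1-\gamma/4$, from a $\gamma n$-perturbed order-based encoding of a $\gamma$-balanced $S^*$ with random machine order.
\item For some fixed $\delta\in(0,1]$, expected ratio $1+\eps_0\delta$ from a $\delta$-accurate prediction.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\cite{hsw}, the problem is NP-hard to approximate within some factor $1+2\eps_0$. By Markov's inequality, expected ratio $1+\eps_0$ without predictions would imply $\mathrm{NP}=\mathrm{RP}$.

\smallskip\noindent\emph{Item 1.} Given an instance with $N$ jobs, take enough disjoint copies that the total number of jobs satisfies $n^c\ge N$. No job can run on the machines of another copy. List both the machines and the jobs copy by copy. This job order is an $N$-perturbed encoding of every optimal schedule. The best copy in the output solves the given instance with expected ratio $1+\eps_0$.

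\smallskip\noindent\emph{Item 2.} Take an instance of \textsc{Partition} with $N\ge2$ numbers. Turn the numbers into jobs with $w_j=p_j$ that can run only on two special machines. If these machines have loads $L_1$ and $L_2$, the jobs cost $\frac12(L_1^2+L_2^2+\sum_jp_j^2)$. So an optimal schedule decides the instance. Let $m=\lceil4(N+1)/\gamma\rceil$, and give each of the other $m-2$ machines one job that can run only there. Then $n\ge m$, and every feasible schedule is $\gamma$-balanced.

Let $\mathcal E$ be the event that the special machines are at most $D=\lceil\gamma m/2\rceil$ positions apart in $\pi$. It has probability at least $\gamma/2$. On $\mathcal E$, the adversary lists all $N$ jobs in input order at the place of the first special machine, and lists the other jobs according to $\pi$. No job is displaced by more than $N+D\le\gamma n$. Outside $\mathcal E$, the adversary gives the exact order. The algorithm then succeeds with probability at least $\frac12$ conditioned on $\mathcal E$. Conditioned on $\mathcal E$, its input can be sampled without knowing a solution.

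\smallskip\noindent\emph{Item 3.} Let $a=x^*$ with probability $1-\delta$, and $a=0$ otherwise. This prediction is $\delta$-accurate. The ratio is never below $1$, so the expected ratio on the prediction $a=0$ would be at most $1+\eps_0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Exact recovery from an order-based encoding is known for logarithmic displacement. For the problems studied here, near-optimal solutions survive linear displacement once the machines are listed at random and the schedule is balanced. The prediction is needed only to resolve the few decisions on which a linear relaxation places noticeable mass, and a rough prediction is enough for that.

Several questions remain open. Theorem~\ref{thm:limits} gives a loss of $\Omega(\delta)$, and our upper bounds are very far from this. It would be interesting to know whether $\delta=\mathrm{poly}(\eps)$ suffices. We also do not know whether coarse predictions give a $(1+\eps)$-approximation of the makespan with all jobs scheduled. Finally, Theorem~\ref{thm:purify} is not specific to scheduling, and it may apply to other relaxations whose spread solutions round well.

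\appendix

\section{Proof of Lemma~\ref{lem:templates}}\label{app:templates}

Cut $[0,H]$ into $N$ cells of length $g$. Call a job \emph{short} if it runs inside one cell and has length at most $u$. Fewer than $N$ jobs cross a cell boundary, and at most $H/u=N^2$ jobs are longer than $u$.

In each cell, rearrange the jobs that run inside it so that the short ones are consecutive, with no idle time between them. Call these short jobs a \emph{group}. A \emph{piece} is a group or a job that is not short, so there are at most $N^2+2N$ pieces. Now delay the whole schedule by $g$. Every piece starts no earlier than each of its jobs started originally, so all of them are released by then. It ends at most $2g$ after the original completion time of each of its jobs.

Go through the pieces in order. Give each group a shared interval, and each other piece a single interval. The interval starts at the first multiple of $u'$ that is no earlier than the start of the piece and no earlier than the end of the previous interval. Its length is that of the piece, plus $u$ for a group, rounded up to a multiple of $u'$. All jobs are admissible and all capacities are respected. The end of an interval is later than the end of its piece by at most
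\[
(N^2+2N+1)u'+Nu\le2g,
\]
since $N\ge4$. So the interval of job $j$ ends by $C_j+4g\le2H$, and the intervals form a template. \qed

\section{Proof of Lemma~\ref{lem:nibble}}\label{app:nibble}

Add dummy singleton edges so that $\sum_{e\ni v}z_e=1$ for every vertex $v$. Each edge $e$ \emph{arrives} at the points of an independent Poisson process on $[0,1-\eps]$ with intensity $z_e(1-t)^{-|e|}$. We go through the arrivals in time order, and accept an edge if none of its vertices is covered yet. The total intensity at any vertex is at most $K=\eps^{-d}$.

We show that, for small enough $\theta_0$, every edge $e$ and time $t$ satisfy
\begin{equation}\label{eq:free}
\Pr[\text{no vertex of $e$ is covered before time $t$}]\ge(1-t)^{|e|}-\eps^{d+1}.
\end{equation}
An edge is accepted at most once. So multiplying~\eqref{eq:free} by the intensity and integrating shows that $e$ is accepted with probability at least $(1-\eps)z_e-K\eps^{d+1}z_e=(1-2\eps)z_e$, as required.

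\smallskip\noindent\emph{An ideal forest.} The roots are the nodes $(v,t)$ for $v\in e$. Each node $(v,\tau)$ draws its own independent copy of the arrivals before time $\tau$ of the edges that contain $v$. Each such arrival $(f,\tau')$ creates the children $(w,\tau')$ for $w\in f\setminus\{v\}$. Times decrease along every path, so generation $l$ has expected size at most $d(dK)^l/l!$. The forest therefore has expected size at most $d\exp(dK)$.

Call a node \emph{free} unless, for one of its arrivals, all the children it creates are free. The probability $q_v(\tau)$ that $(v,\tau)$ is free satisfies
\[
q_v(\tau)=\exp\Bigl(-\int_0^\tau\sum_{f\ni v}z_f(1-y)^{-|f|}\prod_{w\in f\setminus\{v\}}q_w(y)\,dy\Bigr).
\]
This is equivalent to a Lipschitz system of differential equations, so it has a unique solution. Substitution shows that the solution is $q_v(\tau)=1-\tau$. Hence all roots are free with probability $(1-t)^{|e|}$.

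\smallskip\noindent\emph{Repeated vertices are rare.} Expose the nodes one at a time. Suppose that at most $B$ nodes have been created so far, all with distinct vertices. Exposing $(v,\tau)$ repeats a vertex only if one of its arrivals contains an earlier vertex other than $v$, or if two of its arrivals share a vertex other than $v$. The first event has probability at most $BK\theta_0$. With $x_{vw}$ denoting codegrees, the second has probability at most $\sum_w(Kx_{vw})^2\le dK^2\theta_0$. By Markov's inequality for the size of the forest, some vertex is repeated with probability at most
\[
\frac{d\exp(dK)}{B}+B\,(BK+dK^2)\,\theta_0 .
\]
Choosing $B$ large and then $\theta_0$ small makes this at most $\eps^{d+1}$.

\smallskip\noindent\emph{Coupling.} We build the real arrivals along with the forest. When $(v,\tau)$ is exposed, its copy determines the real arrivals on the part of the region $\{f:f\ni v\}\times[0,\tau)$ that is not yet determined. At the end, we fill in the rest independently. This gives the real process its correct distribution.

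If no vertex is repeated, then no copy has an arrival in the overlap of its region with that of another node. Indeed, such an arrival would create a second node with the other node's vertex. So for every node $(v,\tau)$, the real arrivals at $v$ before $\tau$ are exactly those of its copy.

In the real process, $v$ is uncovered at time $\tau$ exactly when no earlier arrival at $v$ found all its other vertices uncovered. This is the rule that defines free nodes. By induction from the leaves, a node $(v,\tau)$ is free exactly when $v$ is not covered before $\tau$. This proves~\eqref{eq:free}. \qed

\end{document}
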